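# Parallel Width of Spectral Invariant Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral invariant Graph Neural Networks (GNNs) distinguish two graphs exactly when some *parallel tree* has different homomorphism counts into them (Gai et al., 2025). A parallel tree may join two vertices by any number of paths. We ask how far this characterization can be improved by bounding that number, which we call the *width*. Equivalently, we ask what degree a polynomial encoder of spectral edge features must have. On $n$-vertex graphs, Fürer graphs of parallel trees force only logarithmic width. We prove that width $\Omega(\sqrt{n/\log n})$ is necessary, even on 6-regular graphs and at unlimited depth, and that width $n$ suffices. Both bounds come from a two-way reduction to the Prouhet–Tarry–Escott problem on equal power sums. The reduction also shows that any lower bound growing faster than $\sqrt n$ would improve the order of a classical bound in number theory. Finally, analytic edge encoders separate our graphs only by a stretched-exponentially small margin, whereas a single ReLU achieves an inverse-polynomial one.

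## 1 Introduction

The eigenspace projections of a graph assign to every pair of vertices a feature that does not depend on a choice of eigenvectors. Fürer (2010) used these features to define graph invariants, which Rattan & Seppelt (2023) and Arvind et al. (2024) compared with the Weisfeiler–Leman tests. The same features underlie several GNN architectures (Lim et al., 2023; Huang et al., 2024), unified by Zhang et al. (2024) as *spectral invariant GNNs*.

Gai et al. (2025) described the power of these networks exactly. A network with $d$ layers captures the homomorphism counts of parallel trees of depth at most $d$. These are obtained from trees by replacing each edge with a bundle of paths.

Such a pattern has three natural parameters: its depth, the length of its paths, and the number of paths in a bundle. One would like to shrink the family by bounding each parameter in terms of the order $n$ of the input. For the first two, linear lower bounds are known. Gai et al. (2025) proved one for the depth, and Flora et al. (2026) showed that walk encodings need linearly many powers of the adjacency matrix to match eigenspace projections. The third parameter is what separates parallel trees from trees, and to our knowledge it has not been studied. The counterexamples of Gai et al. are Fürer graphs. The Fürer graph of a bundle of $m$ paths has at least $2^m$ vertices, so these examples leave open whether $O(\log n)$ paths always suffice.

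**Current work.** We show that polynomially many paths are needed. The required number is governed by the Prouhet–Tarry–Escott (PTE) problem, which asks for two different lists of integers whose first $m$ power sums agree (Theorem 3.3). The consequences are as follows.

- **A polynomial lower bound on the width.** There are connected 6-regular graphs on $O(m^2\log m)$ vertices that one layer of a spectral invariant GNN distinguishes, but no parallel tree of width $m$ does (Corollary 3.4).
- **A limit on further improvement.** Width $n$ always suffices. A lower bound growing faster than $\sqrt n$ would give PTE solutions of subquadratic size, which is a long-standing open problem (Corollary 3.5). For walks of polylogarithmic length, the two problems coincide up to polylogarithmic factors in their parameters (Corollary 3.9).
- **Requirements on edge encoders.** Width equals the degree of the polynomial that a network applies to spectral edge features. An edge encoder with quadratic activations therefore needs $\Theta(\log n)$ layers (Corollary 3.8). Bounded analytic encoders separate our graphs only by a margin of $\exp(-\Omega(\sqrt{n/\log n}))$ (Theorem 3.10).

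## 2 Preliminaries

**Notations.** Graphs are finite, simple and undirected. We write $V_G$ for the vertex set of $G$ and $A_G$, or just $A$, for its adjacency matrix. Thus $A^l(u,v)$ counts the walks of length $l$ from $u$ to $v$. Multisets are written $\{\!\{\cdot\}\!\}$, and $[n]=\{1,\dots,n\}$. Logarithms have base 2. The number of homomorphisms from $F$ to $G$ is $\mathsf{hom}(F,G)$. Graphs $G$ and $H$ *agree on* a family $\mathcal F$ if $\mathsf{hom}(F,G)=\mathsf{hom}(F,H)$ for every $F\in\mathcal F$.

### 2.1 Spectral invariant GNNs

Let $A=\sum_\lambda\lambda P_\lambda$ be the spectral decomposition, and put $\mathcal P(u,v)=\{\!\{(\lambda,P_\lambda(u,v))\}\!\}_\lambda$. Starting from a constant coloring, a spectral invariant GNN computes

$$\chi^{(d+1)}(u)=\mathsf{hash}\Big(\chi^{(d)}(u),\{\!\{(\chi^{(d)}(v),\mathcal P(u,v)):v\in V_G\}\!\}\Big),$$

where $\mathsf{hash}$ is injective. Its representation of $G$ after $d$ iterations is the multiset of the colors $\chi^{(d)}(u)$.

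A *parallel edge* consists of internally disjoint paths between two distinct endpoints. A *parallel tree* is obtained from a rooted tree, its *skeleton*, by replacing every edge with a parallel edge. A single vertex counts as a parallel tree.

**Theorem 2.1** (Gai et al., 2025, Theorem 3.3). *Two connected graphs have the same representation after $d$ iterations if and only if they agree on all parallel trees with a skeleton of depth at most $d$.*

We use this theorem to interpret our results. The proof of our main theorem does not depend on it.

### 2.2 The Prouhet–Tarry–Escott problem

**Definition 2.2.** A *PTE solution* of *degree* $m\ge1$, *size* $N$ and *height* $R$ is a pair of different multisets $\{\!\{x_1,\dots,x_N\}\!\}$ and $\{\!\{y_1,\dots,y_N\}\!\}$ of integers in $[0,R]$ such that

$$\sum_i x_i^e=\sum_i y_i^e\qquad\text{for all }e\in[m].$$

We write $N^*(m)$ for the least size of a solution of degree $m$.

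The following bounds are classical (see Borwein & Ingalls, 1994). We include the argument because we need to control the height.

**Fact 2.3.** *We have $N^*(m)\ge m+1$, and there is a solution of degree $m$, size $(m+1)^2$ and height $(m+1)^4$.*

*Proof.* By Newton's identities, $N$ numbers are determined by their first $N$ power sums. This gives the first claim. Now let $N=(m+1)^2$. The set $[N^2]$ has at least $N^N$ subsets of size $N$. Their first $m$ power sums take at most $\prod_{e=1}^m N^{2e+1}=N^{N-1}$ joint values, so two subsets collide. ∎

## 3 Parallel Width of Spectral Invariant GNNs

### 3.1 Main results

We first record the three parameters of a parallel tree.

**Definition 3.1 (Width).** Let $\mathcal F(d,m,\ell)$ be the family of parallel trees that arise from a skeleton of depth at most $d$ using parallel edges with at most $m$ paths, each of length at most $\ell$. A parameter equal to $\infty$ is unrestricted. The members of $\mathcal F(\infty,m,\infty)$ have *width at most $m$*.

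**Definition 3.2 (Required width).** Let $w(n,\ell)$ be the least $m\ge1$ such that any two graphs on at most $n$ vertices that agree on $\mathcal F(\infty,m,\ell)$ also agree on $\mathcal F(\infty,\infty,\ell)$. Put $w(n)=w(n,\infty)$.

Thus $w(n)$ is the width at which the family of all parallel trees can be cut off without loss. Our main theorem converts PTE solutions into pairs of graphs that need large width, and conversely.

**Theorem 3.3.** *Let $m\ge1$.*

**(a)** *Every PTE solution of degree $m$, size $N$ and height $R$ yields connected 6-regular graphs $G$ and $H$ on $O(N\log(NR))$ vertices with the following properties:*

- *$G$ and $H$ agree on all parallel trees of width at most $m$, of any depth and with paths of any length.*
- *$\mathsf{hom}(\Theta,G)\ne\mathsf{hom}(\Theta,H)$ for a single parallel edge $\Theta$ whose paths have a common length $O(\log(NR))$. In particular, one iteration of a spectral invariant GNN distinguishes $G$ from $H$.*

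**(b)** *Let $d$ and $\ell$ be finite. If two $n$-vertex graphs agree on $\mathcal F(d,m,\ell)$ but not on $\mathcal F(d,\infty,\ell)$, then there is a PTE solution of degree $m$, size $n$ and height $n^{2\ell}$.*

Section 3.3 outlines the proof, and Appendix B gives it in full.

### 3.2 Implications

#### 3.2.1 A polynomial lower bound

Let $G_m,H_m$ be the graphs that Theorem 3.3(a) produces from the solution in Fact 2.3.

**Corollary 3.4.** *For $m\ge2$, the connected 6-regular graphs $G_m$ and $H_m$ have $O(m^2\log m)$ vertices. They are distinguished in one iteration, but they agree on all parallel trees of width at most $m$. Hence*

$$w(n)=\Omega\big(\sqrt{n/\log n}\big).$$

*Proof.* Here $N=(m+1)^2$ and $\log(NR)=6\log(m+1)$. For a small constant $c>0$ and large $n$, the choice $m=\lfloor c\sqrt{n/\log n}\rfloor$ gives graphs with at most $n$ vertices. ∎

Gai et al. (2025, Corollary 3.11) show that unlimited width cannot make up for missing depth. Corollary 3.4 shows that unlimited depth cannot make up for missing width, already on graphs of nearly quadratic size.

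#### 3.2.2 How much room is left

**Corollary 3.5.** *If $w(n)>m\ge1$, then $N^*(m)\le n$. Consequently:*

1. *$w(n)\le n$. Moreover, on $n$-vertex graphs the width in Theorem 2.1 can be restricted to $n$ without increasing the depth.*
2. *If $w(n)/\sqrt n\to\infty$, then $N^*(m)=o(m^2)$.*

*Proof.* Suppose two graphs on at most $n$ vertices agree on $\mathcal F(\infty,m,\infty)$ but differ on a parallel tree $F$. They have the same order, since they agree on the single vertex. Apply Theorem 3.3(b) with the depth and the largest path length of $F$ to get $N^*(m)\le n$. Item 1 follows from Theorem 3.3(b) and $N^*(n)>n$. Under the hypothesis of item 2, the least $n$ with $w(n)>m$ is $o(m^2)$. ∎

**Remark 3.6.** Quadratic upper bounds on $N^*(m)$ go back at least to Wright (1935). Borwein & Ingalls (1994) list $N^*(m)=o(m^2)$ as an open problem, and to our knowledge it remains open. Corollary 3.4 is thus within a factor $O(\sqrt{\log n})$ of what can be proved without solving it.

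In the other direction, Theorem 3.3(a) shows that an upper bound $w(n)=O(n^{1-\varepsilon})$ would rule out PTE solutions of size $m^{1+o(1)}$ whose entries have $m^{o(1)}$ bits. We know of no such result.

#### 3.2.3 Polynomial edge encoders

Width has a direct architectural meaning. A *filter* is any function $\varphi:\mathbb R\to\mathbb R$, and $\varphi(A)=\sum_\lambda\varphi(\lambda)P_\lambda$. Consider networks with $h^{(0)}=0$, with layers

$$h^{(t+1)}(u)=f\Big(h^{(t)}(u),\ \sum_{v\in V_G}g\big(h^{(t)}(v)\big)\otimes\psi\big(\varphi_1(A)(u,v),\dots,\varphi_q(A)(u,v)\big)\Big),\tag{1}$$

and with output $\sum_u h^{(d)}(u)$. All maps and dimensions may vary from layer to layer. We call $\psi$ the *edge encoder*.

The network has *degree $m$* if every edge encoder is a polynomial map of total degree at most $m$. The filters and the node maps $f,g$ remain arbitrary. Spectral convolutions, as in Defferrard et al. (2016), use linear edge encoders.

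**Proposition 3.7.** *Let $m\ge2$ and $d\ge1$. Two $n$-vertex graphs receive the same output from all $d$-layer networks of degree $m$ if and only if they agree on $\mathcal F(d,m,\infty)$.*

The proof is in Appendix C. It follows that no network of degree $m$ separates $G_m$ from $H_m$, whatever its depth, dimensions and filters. Since these graphs are regular, filters of the Laplacian or the normalized Laplacian do not help either.

**Corollary 3.8.** *Suppose the edge encoders are multilayer perceptrons with activation $z\mapsto z^2$. To distinguish every pair of connected graphs on at most $n$ vertices that spectral invariant GNNs distinguish, encoders with $\lceil\log n\rceil$ hidden layers suffice, and $\frac12\log n-\frac12\log\log n-O(1)$ hidden layers are necessary.*

*Proof.* Perceptrons with $t$ hidden layers compute polynomial maps of degree at most $2^t$. They compute all such maps, by the identity $4xy=(x+y)^2-(x-y)^2$. Now combine Theorem 2.1, Proposition 3.7 and Corollaries 3.4 and 3.5. ∎

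### 3.3 Proof sketch

A parallel edge with path lengths $l_1,\dots,l_r$ contributes the factor $\prod_jA^{l_j}(x,y)$ to a homomorphism count. Patterns of width $m$ therefore see the moments of order at most $m$ of the walk counts. If these moments agree but the distributions differ, an integer linear combination of walk counts gives a PTE solution. This is part (b).

For part (a), it is not enough to plant a PTE solution among the entries of one power of $A$. The patterns also see all other powers and all auxiliary vertices. We deal with this using three ingredients.

**Making all powers carry the same number.** We use layered graphs with signed edges, called *strands*, in which consecutive layers are joined by multiples of orthogonal matrices. Backtracking then contributes only a scalar. Between the two end layers, every power of the signed adjacency matrix is a multiple of one *transfer matrix* (Lemma B.3).

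**Prescribing the transfer matrix.** We list the PTE solution, with signs, as a function $a$ on $\mathbb F_2^s$. The matrix with entries $a(u+v)$ has this list in every row and column, and the fast Walsh–Hadamard transform diagonalizes it. By the four-square theorem, each eigenvalue is an entry of a short product of sparse scaled orthogonal $6\times6$ matrices (Lemma B.2). A strand with $O(N\log(NR))$ nodes therefore has a multiple of this matrix as a block of its transfer matrix.

**Hiding the auxiliary vertices.** We join three strands at both ends using the parity gadget of Cai et al. (1992) and Fürer (2001). We obtain $H$ from $G$ by twisting one strand. The twist is visible only at pairs of vertices that all three strands connect (Lemma B.6). At those pairs it changes each moment by a combination of odd power sums of $a$, and these vanish up to degree $m$.

### 3.4 Extensions

#### 3.4.1 Truncated walk encodings

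In practice, networks often use only the first few powers of $A$. In this regime the heights in the two halves of Theorem 3.3 have comparable bit lengths. Let $M(N,b)$ be the largest degree of a PTE solution of size at most $N$ and height at most $2^b$, or $0$ if there is none.

**Corollary 3.9.** *There is a constant $c>0$ such that, whenever $n\ge2$ and $c^{-1}\log n\le\ell\le n$,*

$$M(cn/\ell,\ c\ell)\ \le\ w(n,\ell)\ \le\ M(n,\ 2\ell\log n)+1.$$

*Proof.* The upper bound follows from Theorem 3.3(b). A solution of size $N\le cn/\ell$ and height $R\le2^{c\ell}$ has $\log(NR)\le2c\ell$. For small $c$, Theorem 3.3(a) then gives graphs with at most $n$ vertices, and the paths of $\Theta$ have length at most $\ell$. ∎

For polylogarithmic $\ell$, determining the required width is therefore the PTE problem, up to polylogarithmic factors in size and bit length.

#### 3.4.2 Analytic edge encoders

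Our examples also constrain encoders that are not polynomials. Call a network of the form (1) *$\kappa$-bounded* if:

- its depth and all its dimensions are at most $\kappa$;
- its filters are bounded by 1 in absolute value on $[-6,6]$;
- its node maps are $\kappa$-Lipschitz and have norm at most $\kappa$ at the origin.

Call it *$\kappa$-analytic* if, in addition, every edge encoder extends holomorphically to the complex $1/\kappa$-neighborhood of $[-1,1]^q$, with norm at most $\kappa$ there. For suitable $\kappa$, this covers sigmoid and tanh encoders of bounded size with bounded weights.

**Theorem 3.10.** *For every $\kappa\ge1$ there is $c>0$ such that, for all large $m$, the outputs of every $\kappa$-analytic network on $G_m$ and $H_m$ differ by at most $e^{-cm}$. In contrast, there is a 1-bounded network, with a single ReLU as its edge encoder, whose outputs on $G_m$ and $H_m$ differ by at least $m^{-O(1)}$.*

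The proof is in Appendix D.

**Discussions with prior work.** The closest precedent is due to Grohe et al. (2022). They showed that trees of bounded degree distinguish fewer graphs than all trees, using graphs with an eigenvector built from the Prouhet–Thue–Morse sequence. We owe to them the idea of using equal power sums against restricted homomorphism counts. Their restriction concerns products of vertex features. Our patterns may branch without limit, and the restriction concerns products of pair features. We also need to realize an arbitrary PTE solution with only logarithmic overhead, which is the main work in our proof.

## 4 Conclusion

The parallel trees that characterize spectral invariant GNNs cannot be restricted to polylogarithmic width. On $n$-vertex graphs, the required width lies between $\Omega(\sqrt{n/\log n})$ and $n$. We have not closed this gap. However, Theorem 3.3 shows that improving either exponent would give a new result on the Prouhet–Tarry–Escott problem. It remains open whether the factor $\sqrt{\log n}$ can be removed, and what width is needed on planar graphs.

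# Appendix

## A Additional Related Work

**Homomorphism counts from restricted patterns.** Dvořák (2010) and Dell et al. (2018) characterized color refinement by homomorphism counts from trees. Treating rooted counts as an algebra of functions, as we do in Lemma B.1, is standard in this area; see Grohe et al. (2022). Roberson (2022) proved that patterns of bounded degree do not determine a graph. That proof uses parity gadgets whose size is exponential in the degree, whereas we use only the gadget for degree three.

**Orthogonal circuits.** Two ideas in our construction come from quantum computation. Placing a prescribed matrix inside an orthogonal one is known as block encoding (Gilyén et al., 2019). The parity argument in Lemma B.2 is the column reduction used in exact circuit synthesis (Giles & Selinger, 2013; Amy et al., 2020).

## B Proof of Theorem 3.3

Steps 1–5 prove part (a), and Step 6 proves part (b).

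### B.1 Preparation: rooted homomorphism counts

The root of a parallel tree $F$ is the root of its skeleton. For a vertex $x$ of a graph $G$, let $h_F(x)$ count the homomorphisms from $F$ to $G$ that send the root to $x$. Then $\mathsf{hom}(F,G)=\sum_xh_F(x)$.

For a tuple $\mathbf l=(l_1,\dots,l_r)$ and a function $f$ on vertices, define

$$(\mathcal T_{\mathbf l}f)(x)=\sum_yf(y)\prod_{j=1}^rA^{l_j}(x,y),$$

where $y$ ranges over the graph containing $x$. Suppose the root of $F$ is joined to its $i$-th child by paths of lengths $\mathbf l^{(i)}$, and $F_i$ is the parallel tree below that child. Since the paths are internally disjoint,

$$h_F=\prod_i\mathcal T_{\mathbf l^{(i)}}h_{F_i}.\tag{2}$$

Fix $m$, $\ell$ and two graphs $G,H$. Let $\mathcal A_t$ be the linear span of the functions $h_F$ on $V_G\sqcup V_H$, where $F$ ranges over the rooted parallel trees that define $\mathcal F(t,m,\ell)$.

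**Lemma B.1.** *The following hold.*

1. *$\mathcal A_t$ is the set of all functions that are constant on the blocks of some partition of $V_G\sqcup V_H$.*
2. *If $1\le r\le m$ and $1\le l_j\le\ell$ for all $j$, then $\mathcal T_{\mathbf l}\mathcal A_t\subseteq\mathcal A_{t+1}$.*
3. *If $G$ and $H$ agree on $\mathcal F(t,m,\ell)$, then every $f\in\mathcal A_t$ has the same sum over $V_G$ as over $V_H$.*

*Proof.* The single vertex gives the constant function 1. Gluing two parallel trees at their roots multiplies their functions. So $\mathcal A_t$ is a unital algebra of functions on a finite set, which gives item 1.

For item 2, we may delete repeated entries equal to 1 from $\mathbf l$, because $A$ has entries in $\{0,1\}$. Then $\mathcal T_{\mathbf l}h_F=h_{F'}$, where $F'$ joins a new root to the root of $F$ by paths of lengths $\mathbf l$. Item 3 follows by linearity. ∎

### B.2 Step 1: Writing an integer as a matrix entry

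A *splitter* is a square matrix $O$ with entries in $\{0,\pm1\}$ such that $OO^\top=2I$. Then also $O^\top O=2I$, so every row and column has exactly two nonzero entries. The product of a splitter and a signed permutation matrix is a splitter. The basic example is

$$K=\begin{pmatrix}1&1\\1&-1\end{pmatrix}.$$

We index $6\times6$ matrices by $\mathbb Z_6$.

**Lemma B.2.** *Let $L\ge2$ be even and put $\beta=2^{L/2}$.*

1. *For every integer $\alpha$ with $|\alpha|\le\beta$, some product $Q$ of $L$ splitters of order 6 has $Q(0,0)=\alpha$.*
2. *For every $6\times6$ permutation matrix $\Pi$, the matrix $\beta\Pi$ is a product of $L$ splitters.*

*Proof.* Lagrange's theorem states that every nonnegative integer is a sum of four squares. Hence there is an integer vector $z=(\alpha,z_1,z_2,z_3,z_4,0)^\top$ with $\|z\|^2=2^L$.

An integer vector of length 6 and even squared norm has an even number of odd entries, and so also an even number of even entries. Split the coordinates of $z$ into three pairs whose entries have equal parity, and let $O_1$ act as $K$ on each pair. Then $z'=O_1z/2$ is an integer vector with $\|z'\|^2=\|z\|^2/2$. Moreover $z=O_1z'$, because $O_1^2=2I$.

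After $L$ such steps we have $z=O_1\cdots O_Lz^*$, where $z^*$ is a standard basis vector up to sign. Multiply $O_L$ on the right by a signed permutation matrix whose column 0 is $z^*$. Column 0 of the product is now $z$, which proves item 1.

For item 2, let $O=I_3\otimes K$. Then $\beta\Pi=O^{L-1}(O\Pi)$. ∎

### B.3 Step 2: Strands and their walk counts

Fix $s\ge1$ and an even $L\ge2$, and let $\mathcal I=\mathbb F_2^s\times\mathbb Z_6$. For $j\in[s]$, let $K_j$ be the splitter on $\mathcal I$ that acts as $K$ on the $j$-th bit and as the identity on all other tensor factors.

Suppose that for each $\xi\in\mathbb F_2^s$ we are given a product $Q_\xi=O_{\xi,1}\cdots O_{\xi,L}$ of splitters of order 6. Let $O_t$ be the block-diagonal splitter on $\mathcal I$ with blocks $O_{\xi,t}$. Take the list

$$K_1,\dots,K_s,\ O_1,\dots,O_L,\ K_1,\dots,K_s,$$

and insert an identity matrix at both ends and between any two consecutive terms. Call the resulting list $M_1,\dots,M_D$, where $D=2(2s+L)+1$.

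The *strand* of $(Q_\xi)$ is a signed graph with layers $0,\dots,D$, each a copy of $\mathcal I$. Its signed adjacency matrix $S$ is symmetric. It has the block $M_t$ from layer $t-1$ to layer $t$, and it vanishes outside pairs of consecutive layers.

The *transfer matrix* of the strand is $W=M_1\cdots M_D$. Since $K^{\otimes s}(u,\xi)=(-1)^{\xi\cdot u}$, we have

$$W\big((u,i),(v,j)\big)=\sum_{\xi\in\mathbb F_2^s}(-1)^{\xi\cdot(u+v)}Q_\xi(i,j).\tag{3}$$

**Lemma B.3.** *The block of $S^l$ from layer $0$ to layer $D$ equals $c_lW$, where the scalar $c_l$ depends only on $l$ and $D$, and $c_D=1$.*

*Proof.* This block is a sum over the walks of length $l$ from $0$ to $D$ on the path of layers. A walk contributes the ordered product of $M_t$ for each step $t-1\to t$ and $M_t^\top$ for each step $t\to t-1$.

A step followed by its reverse contributes $M_tM_t^\top$ or $M_t^\top M_t$. Both equal $I$ for odd $t$ and $2I$ for even $t$. Repeatedly deleting such pairs leaves the direct walk, whose product is $W$. For $l=D$ the direct walk is the only one. ∎

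### B.4 Step 3: Constructing the graphs

**The function $a$.** Let $(x_i),(y_i)$ be a PTE solution of degree $m$, size $N$ and height $R$. Put

$$s=\lceil\log(2N)\rceil,\qquad L=2\lceil\log(2N(R+1))\rceil,\qquad\beta=2^{L/2}.$$

Let $a:\mathbb F_2^s\to\mathbb Z$ list the numbers $x_i+1$ and $-(y_i+1)$, padded with zeros. For odd $e$,

$$\sum_ua(u)^e=\sum_i(x_i+1)^e-\sum_i(y_i+1)^e.$$

By the binomial theorem this vanishes for $e\le m$. It is nonzero for large $e$, because after cancelling common terms the largest remaining base dominates. Let $k$ be the least odd number with $\sum_ua(u)^k\ne0$. Then $k>m$.

**Three strands.** Using Lemma B.2, we choose the matrices $Q_\xi$ as follows.

1. In strand 1, $Q_\xi(0,0)=\sum_u(-1)^{\xi\cdot u}a(u)$. This is possible because $\sum_u|a(u)|\le\beta$.
2. In strand 2, $Q_0=\beta I$. For $\xi\ne0$, the matrix $Q_\xi$ has the entry $\beta$ at the positions $(i,i+1)$ and zeros elsewhere.
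3. In strand 3, $Q_0$ has the entry $\beta$ at $(0,0),(1,5),(2,1),(3,2),(4,3),(5,4)$. For $\xi\neq0$, the matrix $Q_\xi$ has the entry $\beta$ at the positions $(i,i+2)$. All other entries are zero.

Let $W_1,W_2,W_3$ be the transfer matrices. By (3) and Fourier inversion, their entries at $\big((u,0),(v,0)\big)$ are

$$2^sa(u+v),\qquad\beta,\qquad\beta,\tag{4}$$

respectively. At a position $\big((u,i),(v,j)\big)$, the matrix $W_2$ can be nonzero only if $j-i\in\{0,1\}$. The matrix $W_3$ can be nonzero only if $i=j=0$ or $j-i\in\{2,4,5\}$. Therefore

$$W_2\text{ and }W_3\text{ are both nonzero only at positions with }i=j=0.\tag{5}$$

**The base graph.** Identify the three copies of layer $0$, and likewise the three copies of layer $D$. We call these the two *end layers*. Every other node is an *inner* node and lies in exactly one strand. Let $B$ be the set of all nodes. Let $U$ and $U'$ be the copies of $\mathbb F_2^s\times\{0\}$ in layer $0$ and layer $D$, respectively.

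Let $S_1,S_2,S_3$ be the signed adjacency matrices of the strands, extended by zeros to $B$. Their supports are disjoint. Taking absolute values entrywise, $S_0=|S_1|+|S_2|+|S_3|$ is the adjacency matrix of a simple graph, the *base graph*.

The base graph is 3-regular. An inner node meets one identity matrix and one splitter, and a node of an end layer meets three identity matrices.

**The graphs $G$ and $H$.** Let

$$\Sigma=\{\sigma\in\{\pm1\}^3:\sigma_1\sigma_2\sigma_3=1\},$$

a group of order 4 under coordinatewise multiplication. The graph $G$ has vertex set $B\times\Sigma$. Two vertices $(p,\sigma)$ and $(q,\sigma')$ are adjacent if $S_i(p,q)=\sigma_i\sigma'_i$ for some $i\in[3]$. We call $\{p\}\times\Sigma$ the *fiber* of $p$.

The graph $H$ is defined in the same way, on the same vertex set, after negating the last matrix $M_D$ of strand 3. This replaces $S_3$ by $\Delta S_3\Delta$, where the diagonal matrix $\Delta$ is $-1$ on layer $D$ and $1$ elsewhere.

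**Lemma B.4.** *$G$ and $H$ are connected and 6-regular, and they have $O(N\log(NR))$ vertices. With $\tau=\sigma\sigma'$, for every $l\ge1$,*

$$A_G^l\big((p,\sigma),(q,\sigma')\big)=2^{l-2}\Big(S_0^l(p,q)+\sum_{i=1}^3\tau_iS_i^l(p,q)\Big).\tag{6}$$

*The same formula holds for $H$, except that the term $i=3$ is negated when exactly one of $p,q$ lies in layer $D$.*

*Proof.* There are $3D-1$ layers, and hence $24\cdot2^s(3D-1)$ vertices. We have $2^s<4N$ and $D=O(\log(NR))$. Each base edge at $p$ gives $(p,\sigma)$ two neighbors, so both graphs are 6-regular.

By (3), $W_2$ is nonzero at all positions $\big((u,i),(v,i)\big)$ and $\big((u,i),(u,i+1)\big)$. So the end layers lie in one component of the base graph. Every inner node has a path to an end layer, so the base graph is connected. Base paths lift to both graphs from any starting vertex. Any two elements of $\Sigma$ share a coordinate, so any two vertices in the fiber of an end-layer node have a common neighbor. Hence $G$ and $H$ are connected.

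Put $\sigma_0=1$, and define $E_i(\sigma,\sigma')=\sigma_i\sigma_i'/4$ for $0\le i\le3$. The maps $\sigma\mapsto\sigma_i$ are the four characters of $\Sigma$. Thus $E_i^2=E_i$, and $E_iE_j=0$ for $i\ne j$. Above an edge of strand $i$, the adjacency matrix has entries $\frac12(1+\tau_iS_i(p,q))$. It follows that

$$A_G=2\sum_{i=0}^3S_i\otimes E_i,\qquad A_G^l=2^l\sum_{i=0}^3S_i^l\otimes E_i,$$

which is (6). For $H$, use $(\Delta S_3\Delta)^l=\Delta S_3^l\Delta$. ∎

### B.5 Step 4: Symmetries

Call a function on $B\times\Sigma$ *flat* if it is constant on every fiber, constant on $U\times\Sigma$, and constant on $U'\times\Sigma$.

**Lemma B.5.** *The following hold.*

1. *For every rooted parallel tree $F$, the function $h_F$ on $G$ is flat.*
2. *For every $l$, the matrix $S_0^l$ takes a single value $b_l$ on $U\times U'$.*

*Proof.* For item 1, note that $h_F$ is invariant under automorphisms of $G$. The maps $(p,\sigma)\mapsto(p,\sigma\tau)$ with $\tau\in\Sigma$ are automorphisms, and they act transitively on each fiber. It remains to extend the translation of the end layers by any $\theta\in\mathbb F_2^s$ to an automorphism.

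Let $X=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $Z=\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$, so that $XK=KZ$ and $ZK=KX$. On layer $t$, define the signed permutation matrix

$$\Pi_t=Y_1\otimes\cdots\otimes Y_s\otimes I_6,$$

where $Y_j=Z^{\theta_j}$ if layer $t$ lies between the two occurrences of $K_j$, and $Y_j=X^{\theta_j}$ otherwise.

We claim that $\Pi_{t-1}M_t=M_t\Pi_t$ in all three strands. This is clear for the identity matrices. For the matrices $K_j$, it follows from the two relations above. On both sides of a block-diagonal splitter, $\Pi$ acts on block $\xi$ as the scalar $(-1)^{\theta\cdot\xi}$, so the claim holds there too. Finally, $\Pi_0$ and $\Pi_D$ are the translation by $\theta$, without signs.

We thus obtain a permutation $\pi$ of $B$ and signs $\eta(p)$, equal to 1 on the end layers, such that

$$S_i(\pi p,\pi q)=\eta(p)\eta(q)S_i(p,q)\qquad(i\in[3]).$$

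For an inner node $p$ of strand $i$, choose $\rho(p)\in\Sigma$ with $\rho(p)_i=\eta(p)$. On the end layers put $\rho(p)=(1,1,1)$. Then $(p,\sigma)\mapsto(\pi p,\sigma\rho(p))$ is the required automorphism.

For item 2, fix $j\in[s]$. In all three strands, flip the $j$-th bit of every node in the layers before the first occurrence of $K_j$, and fix all other nodes. The matrices before that occurrence commute with the flip. The matrix $|K_j|$ does not depend on the $j$-th bit of its row index. So this map is an automorphism of the base graph.

These automorphisms fix $U'$ pointwise and generate a group that is transitive on $U$. Hence, for $q\in U'$, the entry $S_0^l(p,q)$ does not depend on $p\in U$. The permutations $\pi$ above preserve $S_0$ and $U$, and they are transitive on $U'$. So the entry does not depend on $q$ either. ∎

### B.6 Step 5: Comparing the homomorphism counts

Call a pair $(p,q)\in B^2$ *exceptional* if one of its nodes lies in $U$ and the other in $U'$. Put $\epsilon=1$ for $G$ and $\epsilon=-1$ for $H$, and define

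$$z_\epsilon(u,\tau)=\tau_12^sa(u)+\tau_2\beta+\epsilon\tau_3\beta\qquad(u\in\mathbb F_2^s,\ \tau\in\Sigma).$$

**Lemma B.6.** *Let $p,q\in B$ and $\sigma\in\Sigma$.*

1. *If $(p,q)$ is not exceptional, there is a permutation $\sigma'\mapsto\sigma''$ of $\Sigma$ such that, for all $l\ge1$,*
$$A_G^l\big((p,\sigma),(q,\sigma')\big)=A_H^l\big((p,\sigma),(q,\sigma'')\big).$$
2. *If $(p,q)$ is exceptional and its nodes have labels $(u,0)$ and $(v,0)$, then in either graph*
$$A^l\big((p,\sigma),(q,\sigma')\big)=2^{l-2}\big(b_l+c_l\,z_\epsilon(u+v,\sigma\sigma')\big).$$

*Proof.* For item 1, Lemma B.4 lets us take $\sigma''=\sigma'$ unless exactly one of $p,q$ lies in layer $D$. In that case, we claim that there is an $i\in[3]$ with $S_i^l(p,q)=0$ for all $l$. If the other node is inner, take a strand that does not contain it. If the other node lies in layer $0$, use Lemma B.3 and (5).

If $i=3$, take $\sigma''=\sigma'$. Otherwise, obtain $\sigma''$ by negating coordinates $i$ and $3$ of $\sigma'$. The two versions of (6) then agree.

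Item 2 follows from Lemma B.4, Lemma B.3, equation (4) and Lemma B.5(2). ∎

Consider the moments $\mu_\epsilon(e)=\sum_{u,\tau}z_\epsilon(u,\tau)^e$.

**Lemma B.7.** *We have $\mu_1(e)=\mu_{-1}(e)$ for $0\le e\le k+1$, and $\mu_1(k+2)\ne\mu_{-1}(k+2)$.*

*Proof.* The sum $\sum_{\tau\in\Sigma}\tau_1^{e_1}\tau_2^{e_2}\tau_3^{e_3}$ equals 4 if $e_1,e_2,e_3$ have the same parity, and 0 otherwise. Hence

$$\mu_1(e)-\mu_{-1}(e)=8\sum_{\substack{e_1+e_2+e_3=e\\e_1,e_2,e_3\text{ odd}}}\binom{e}{e_1,e_2,e_3}2^{se_1}\beta^{e_2+e_3}\sum_ua(u)^{e_1}.$$

If $e\le k+1$, every term has an odd exponent $e_1<k$ and therefore vanishes. If $e=k+2$, only the term $(e_1,e_2,e_3)=(k,1,1)$ survives, and it is nonzero. ∎

**Proof of Theorem 3.3(a).** Let $f$ be flat, and let $\mathbf l$ have at most $k+1$ entries, all positive. We claim that $\mathcal T_{\mathbf l}f$ is the same function on $G$ as on $H$.

Fix $x=(p,\sigma)$ and split the defining sum into fibers. If $(p,q)$ is not exceptional, the fiber of $q$ contributes equally in both graphs. This follows from Lemma B.6(1), since $f$ is constant on that fiber.

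If any fibers remain, their union is $U'\times\Sigma$ or $U\times\Sigma$, and $f$ is constant on it. By Lemma B.6(2), their total contribution is that constant times $\sum_{u,\tau}\Phi(z_\epsilon(u,\tau))$, where

$$\Phi(z)=\prod_j2^{l_j-2}(b_{l_j}+c_{l_j}z).$$

The polynomial $\Phi$ does not depend on $\epsilon$ and has degree at most $k+1$. Lemma B.7 now proves the claim.

Let $F$ have width at most $k+1$. We show by induction on its skeleton that $h_F$ is the same on both graphs. In (2), each $h_{F_i}$ is the same on both graphs by the induction hypothesis, and it is flat by Lemma B.5(1). The claim therefore applies to every factor. Summing over all vertices gives $\mathsf{hom}(F,G)=\mathsf{hom}(F,H)$. Since $k>m$, this proves the first property.

Now let $\Theta$ be the parallel edge with $k+2$ paths of length $D$. Then

$$\mathsf{hom}(\Theta,G)=\sum_{x,y}A_G^D(x,y)^{k+2},$$

and likewise for $H$. By Lemma B.6(1), the non-exceptional pairs of fibers contribute equally to both sums. The $8\cdot2^s$ vertices $x$ above $U\cup U'$ account for the rest. Using $c_D=1$ and Lemmas B.6(2) and B.7, we obtain

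$$\mathsf{hom}(\Theta,G)-\mathsf{hom}(\Theta,H)=8\cdot2^s\cdot2^{(D-2)(k+2)}\big(\mu_1(k+2)-\mu_{-1}(k+2)\big)\ne0.$$

Finally, $\mathcal P(x,y)$ determines $A^D(x,y)$. The representation after one iteration therefore determines $\mathsf{hom}(\Theta,\cdot)$, and so it distinguishes $G$ from $H$. ∎

### B.7 Step 6: Recovering a PTE solution

**Proof of Theorem 3.3(b).** Let $G$ and $H$ have $n\ge2$ vertices and agree on $\mathcal F(d,m,\ell)$. Assume that there is no PTE solution of degree $m$, size $n$ and height $n^{2\ell}$. We show that Lemma B.1(2) then holds without the restriction $r\le m$.

Let $C$ be a block of the partition associated with $\mathcal A_t$. Let $x,x'$ lie in one block of the partition associated with $\mathcal A_{t+1}$. To each vertex $y$ of the graph containing $x$, assign the integer vector

$$\mathbf 1_C(y)\cdot\big(A(x,y),A^2(x,y),\dots,A^\ell(x,y)\big).$$

This gives a multiset $\mathcal X$ of $n$ vectors. Define $\mathcal X'$ from $x'$ in the same way. Summing a monomial of degree $r\ge1$ over $\mathcal X$ gives $(\mathcal T_{\mathbf l}\mathbf 1_C)(x)$ for a tuple $\mathbf l$ with $r$ entries. By Lemma B.1(2), all monomials of degrees $1,\dots,m$ have equal sums over $\mathcal X$ and $\mathcal X'$.

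Suppose that some vector $z$ has different multiplicities in $\mathcal X$ and $\mathcal X'$. At most $2n-1$ other vectors $z'$ occur in the two multisets. For each of them, the equation $\langle\gamma,z-z'\rangle=0$ holds for at most a fraction $1/(2n)$ of all $\gamma\in[2n]^\ell$. Choose $\gamma$ satisfying none of these equations.

The images of $\mathcal X$ and $\mathcal X'$ under $\langle\gamma,\cdot\rangle$ are then different multisets of $n$ integers with the same first $m$ power sums. Since $0\le A^l(x,y)\le n^{l-1}$, these integers lie between $0$ and $2\ell n^\ell\le n^{2\ell}$. This contradicts our assumption.

Hence $\mathcal X=\mathcal X'$, and monomials of every degree have equal sums. Thus $\mathcal T_{\mathbf l}\mathbf 1_C\in\mathcal A_{t+1}$ for every nonempty tuple $\mathbf l$ with entries in $[\ell]$. The functions $\mathbf 1_C$ span $\mathcal A_t$, so $\mathcal T_{\mathbf l}\mathcal A_t\subseteq\mathcal A_{t+1}$.

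By (2) and induction on the depth, $h_F\in\mathcal A_d$ for every rooted parallel tree defining $\mathcal F(d,\infty,\ell)$. By Lemma B.1(3), $G$ and $H$ agree on $\mathcal F(d,\infty,\ell)$. This is the contrapositive of part (b). ∎

## C Proof of Proposition 3.7

By (2), a $d$-layer network of degree $m$ can compute $h_F$ for any $F\in\mathcal F(d,m,\infty)$. It uses the filters $\lambda\mapsto\lambda^l$, monomial edge encoders, and node maps that multiply coordinates. This proves one direction.

Conversely, suppose that $G$ and $H$ agree on $\mathcal F(d,m,\infty)$, and take the algebras $\mathcal A_t$ for $\ell=\infty$. We show by induction on $t\le d$ that every coordinate of $h^{(t)}$ lies in $\mathcal A_t$. By Lemma B.1(1), any function of members of $\mathcal A_t$ is again in $\mathcal A_t$. So only the sum in (1) needs attention.

Each filter agrees with a polynomial on the finitely many eigenvalues of $G$ and $H$. Every coordinate of the sum is therefore a linear combination of functions $\mathcal T_{\mathbf l}f$, where $f\in\mathcal A_t$ and $\mathbf l$ has $r\le m$ nonnegative entries. There are three cases.

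1. If $r=0$, then $\mathcal T_{\mathbf l}f(x)$ is the sum of $f$ over the graph containing $x$. This function is constant by Lemma B.1(3).
2. If some $l_j=0$, then $\mathcal T_{\mathbf l}f(x)=f(x)\prod_jA^{l_j}(x,x)$. The function $x\mapsto A^l(x,x)$ is constant for $l\le1$. For $l\ge2$ it equals $\mathcal T_{(1,l-1)}1$, which lies in $\mathcal A_1$ because $m\ge2$.
3. Otherwise, Lemma B.1(2) applies.

In each case $\mathcal T_{\mathbf l}f\in\mathcal A_{t+1}$. The two outputs are therefore equal by Lemma B.1(3). ∎

## D Proof of Theorem 3.10

**Analytic encoders.** Throughout, constants depend only on $\kappa$. We use Bernstein's estimate (Trefethen, 2013, Theorem 8.1). It states that if a function is holomorphic and bounded by $\kappa$ inside the ellipse with foci $\pm1$ and sum of semiaxes $\rho>1$, then its $j$-th Chebyshev coefficient has absolute value at most $2\kappa\rho^{-j}$.

For some $\rho>1$, the product of $q$ such ellipses lies in the $1/\kappa$-neighborhood of $[-1,1]^q$. Applying the estimate one variable at a time bounds the coefficient of index $(j_1,\dots,j_q)$ by $2^q\kappa\rho^{-(j_1+\dots+j_q)}$. Truncating at total degree $m$ therefore approximates each edge encoder on $[-1,1]^q$ with error $\delta=e^{-\Omega(m)}$.

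Both graphs are 6-regular, so their eigenvalues lie in $[-6,6]$. Every matrix $\varphi(A)$ thus has operator norm at most 1, and the inputs of the edge encoders lie in $[-1,1]^q$. Replace each encoder by its truncation. The new network has degree $m$, so its outputs on $G_m$ and $H_m$ are equal by Corollary 3.4 and Proposition 3.7.

Let $n=O(m^2\log m)$ be the number of vertices. Each layer sums $n$ terms, applies Lipschitz node maps, and uses bounded encoder values. By induction there is a constant $C$ such that, after $t$ layers, the features of both networks have norm at most $(Cn)^t$ and differ by at most $(Cn)^t\delta$. The outputs of the original network on the two graphs therefore differ by at most

$$2n(Cn)^\kappa\delta=e^{-\Omega(m)}.$$

**A ReLU encoder.** By Step 5, the entries of $A_{G_m}^D$ and $A_{H_m}^D$ form different multisets of integers. Let $\theta+1$ be the largest integer whose multiplicities differ. In the sum

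$$\sum_{x,y}\max\{A^D(x,y)-\theta,\,0\},$$

entries at most $\theta$ contribute nothing, and entries above $\theta+1$ contribute equally for both graphs. So the two sums differ by at least 1.

Take one layer with filter $\varphi(\lambda)=(\lambda/6)^D$, encoder $\psi(z)=\max\{z-6^{-D}\theta,0\}$, and node maps $g=1$ and $f(h,z)=z$. This network is 1-bounded, and its two outputs differ by at least $6^{-D}$. Since $D=O(\log m)$, this margin is $m^{-O(1)}$. ∎
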